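# Designing Bellman Complete Representations with Optimal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2022) ask two things of a representation for offline policy evaluation. The Bellman operator should map a Euclidean ball of weights into itself, and the feature covariance should have a large smallest eigenvalue, which we call coverage. Both properties depend on the basis chosen for the feature space. We determine how much they conflict.

Let $d$ be the dimension and $H$ the effective horizon. Without the ball condition, the Kiefer–Wolfowitz theorem gives a basis and a data distribution with coverage $1/d$. With it, we show that the best coverage one can guarantee is of order $1/(d\min\{d,1+\ln H\})$. When $1\ll\ln H\ll d$, it is asymptotically $1/(d\ln H)$, with constant exactly one. When the data distribution is fixed in advance, the ball condition reduces coverage by a worst-case factor of order $\min\{d^2,d\ln(1+H/d)\}$. Our constructions apply to every Bellman-closed feature space, add no features, and use a weight radius of $O(H)$.

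## 1 Introduction

Linear Bellman completeness has two common meanings. In the first, the span of the features is closed under the Bellman operator. In the second, a Euclidean ball of weight vectors is closed under it. The second version controls the norm of every backup, and it is the one used by the representation learning method BCRL of Chang et al. (2022). Their guarantee assumes that some candidate representation satisfies this ball condition and also has covariance at least $\beta I$. To promote coverage, they apply optimal design criteria to the features.

These two requirements compete. Coverage favors a basis adapted to the data, while the ball condition needs a basis adapted to the dynamics. This raises a question: *how much coverage can a Bellman complete representation have?*

The standard way to enforce the ball condition is to solve a Lyapunov equation, which can cost a factor $H=1/(1-\gamma)$ in coverage. We find the optimal cost, both when the data distribution $\nu$ can be chosen and when it is given. In the table, $\beta_0$ is the best coverage under $\nu$ without the ball condition.

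| Guaranteed coverage | No ball condition | Lyapunov sum | This paper (tight order) |
|---|---|---|---|
| $\nu$ chosen | $1/d$ | $1/(dH)$ | $1/(d\min\{d,1+\ln H\})$ |
| $\nu$ given | $\beta_0$ | $\beta_0/H$ | $\beta_0/\min\{d^2,d\ln(1+H/d)\}$ |

The first row is a Kiefer–Wolfowitz theorem for Bellman complete features, and we also identify its leading constant. The loss in that row already occurs in tabular problems. In both rows, the limits hold for representations of any dimension and any weight radius.

The constructions share one idea. The optimality conditions of the design problem define an energy-preserving linear system with $d$ states. Its impulse response satisfies $\sum_t t\|\Theta_t\|_F^2\le d$, so all time scales must share a single budget of $d$.

### 1.1 Related Work

**Bellman completeness.** Norm conditions on backups also appear in Zanette et al. (2020) and Song et al. (2023). Wu et al. (2025) show that such conditions can fail, in the case of non-expansiveness even for one-hot features. They remark that it is unclear how to renormalize features to obtain bounded weights. Their setting is control, whereas we treat a fixed target policy.

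Perdomo et al. (2023) show that completeness implies stability of fitted value iteration. Ghosh and Bellemare (2020) show that TD(0) is stable on an invariant subspace when the basis is orthonormal under the data. Neither work optimizes coverage subject to the ball condition.

**Optimal design and similarity to contractions.** Without dynamics, our question is answered by John (1948) and Kiefer and Wolfowitz (1960). The Lyapunov sum is the renorming of Rota (1960). Paulsen (1984) characterizes the cost of making an operator a contraction by a duality with matrix-valued analytic functions, and our key lemma is a finite-dimensional form of that duality. Peller (1982) and Bourgain (1986) obtain logarithmic bounds on norms, which correspond to squared logarithms in a quantity such as coverage. Nikolski (2006) and Szehr et al. (2015) use finite-degree interpolation to bound scalar functions of a matrix.

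The conservatism of quadratic Lyapunov bounds on transient growth is studied by Hinrichsen et al. (2002) and in the recent preprint arXiv:2612.44172. The horizon-free branch of our bounds is of that kind. Our contribution is the joint dependence on dimension and horizon, with its sharp constant, which to our knowledge is new.

**Ingredients of the examples.** Placing widely separated eigenvalues on a badly conditioned basis goes back to McCarthy and Schwartz (1965). Our sharp example combines bounded imaginary powers (Kato, 1962) with exponential sums obtained from the trapezoidal rule (Beylkin and Monzón, 2010).

## 2 Preliminaries

We consider a discounted MDP with rewards $|r|\le1$, discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, and target policy $\pi_e$. Write $x=(s,a)$ and
$$Pf(x)=\mathbb E[f(s',a')\mid x],\quad a'\sim\pi_e(s'),\qquad \mathcal Tf=r+\gamma Pf .$$
A *complete space* is a nonzero finite-dimensional space $V$ of bounded measurable functions with $r\in V$ and $PV\subseteq V$. Every complete space contains $V_r=\operatorname{span}\{P^tr:t\ge0\}$.

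A *representation* is a vector-valued map $\phi$ with $\|\phi(x)\|_2\le1$ for all $x$. Its *coverage* under a distribution $\nu$ is $\lambda_{\min}(\Sigma_\nu(\phi))$, where $\Sigma_\nu(\phi)=\mathbb E_\nu[\phi\phi^\top]$.

**Definition 2.1 (Ball completeness).** A representation $\phi$ is ball complete with radius $W>0$ if, for every $w_1$ with $\|w_1\|_2\le W$, there is a $w_2$ with $\|w_2\|_2\le W$ and $w_2^\top\phi=\mathcal T(w_1^\top\phi)$.

This is the exact case of Definition 3.1 of Chang et al. (2022), with equality required everywhere so that it does not depend on $\nu$. The two agree on countable spaces when $\nu$ has full support.

Linearly dependent coordinates give zero coverage, so we assume independent ones. Then $|w^\top\phi|_\phi:=\|w\|_2$ is a Euclidean norm on the span of $\phi$. If $\phi$ is ball complete, its span is a complete space, and every $f$ in it satisfies
$$\|f\|_\infty\le|f|_\phi,\qquad \gamma|Pf|_\phi\le|f|_\phi,\qquad \lambda_{\min}(\Sigma_\nu(\phi))\,|f|_\phi^2\le\|f\|_\nu^2. \tag{1}$$
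For the middle inequality, take $|f|_\phi=W$ and subtract the backups of $f$ and $-f$.

Without the ball condition, the best coverage of a basis of $V$ is
$$\beta_0(V,\nu)=\min_{0\ne f\in V}\|f\|_\nu^2/\|f\|_\infty^2 .$$
When positive, it is attained by an $L_2(\nu)$-orthonormal basis multiplied by $\sqrt{\beta_0}$. The Kiefer–Wolfowitz theorem states that $\sup_\nu\beta_0(V,\nu)=1/\dim V$. On a finite set the supremum is attained.

**Notation.** We write $\|f\|_\nu^2=\mathbb E_\nu|f|^2$, use $\|\cdot\|_F$ for the Frobenius norm, and let $c$ denote an absolute constant.

## 3 Optimal Design under Bellman Completeness

We first choose the basis and the data distribution together. Define
$$D=d\Big(1+\min\big\{\sqrt{\ln H},\ \pi\sqrt d\big\}\Big)^2 .$$

**Theorem 3.1 (Bellman complete design).** Let $V$ be a complete space of dimension $d$, and let $\varepsilon\in(0,1/2)$. There is a representation $\phi$, whose coordinates form a basis of $V$, such that:

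1. $\phi$ is ball complete with radius $W=H/\sqrt\varepsilon$, and $|\gamma Pf|_\phi\le\sqrt\gamma\,|f|_\phi$ for all $f\in V$.
2. Under some finitely supported $\nu$, its coverage is at least $(1-2\varepsilon)/D$.
3. Under every $\nu$, its coverage is at least $(1-\varepsilon)\beta_0(V,\nu)/D$.

*Proof sketch.* Up to rotation, a basis is described by a positive definite matrix $K$. By a minimax argument, it suffices to bound a convex objective in $K$ under a Lyapunov constraint. The optimality conditions bound its value by $2\sum_t\gamma^{t/2}\|\Theta_t\|_F$, where $\sum_tt\|\Theta_t\|_F^2\le d$. Cauchy–Schwarz then produces $\sum_{t\ge1}\gamma^t/t=\ln H$. Appendix B gives the full proof.

As $\gamma\to0$ we have $D\to d$, the Kiefer–Wolfowitz constant. The radius has the optimal order, since $r\equiv1$ forces $W\ge H$. The next result shows that the coverage is optimal too.

**Theorem 3.2 (Limits on coverage).**

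(a) For every $d$ and $\gamma$, there is an MDP with at most $2d$ states, one action, and $\dim V_r\le d$, in which every ball complete representation has coverage at most $c/D$ under every $\nu$.

(b) For every $\delta>0$ there is a $C_\delta$ with the following property. If $H\ge C_\delta$ and $d\ge C_\delta\ln H$, there is a countable deterministic MDP with $\dim V_r\le d$ in which every ball complete representation has coverage at most $(1+\delta)/(d\ln H)$ under every $\nu$.

Appendix C contains both examples. Let $\beta^\star(d,H)$ be the infimum, over problems that have a complete space of dimension at most $d$, of the supremum of coverage over all $\nu$ and all ball complete $\phi$. The two theorems give the following.

**Corollary 3.3.** For all $d$ and $H$,
$$\beta^\star(d,H)\asymp\frac1{d\min\{d,1+\ln H\}} .$$
Moreover, $\beta^\star(d,H)\,d\ln H\to1$ as $H\to\infty$ and $d/\ln H\to\infty$.

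## 4 Coverage under a Fixed Data Distribution

In offline evaluation, $\nu$ is given and only the features can change. Define
$$R=\min\big\{2+2d\ln(1+H/d),\ 18d^2\big\}.$$

**Theorem 4.1.** Let $V$ be a complete space of dimension $d$, let $\beta_0(V,\nu)>0$, and let $\varepsilon\in(0,1)$. Some basis of $V$ is a ball complete representation with radius $H/\sqrt\varepsilon$ and coverage at least $(1-\varepsilon)\beta_0(V,\nu)/R$ under $\nu$.

**Theorem 4.2.** For every $d$ and $\gamma$, there are a finite MDP and a full-support $\nu$ with $\dim V_r\le d$ and $\beta_0(V_r,\nu)\ge1/(4d)$, such that every ball complete representation has coverage at most $c\,\beta_0(V_r,\nu)/R$ under $\nu$.

The proofs are in Appendices B and C.

Theorem 4.1 turns Assumption 4.1 of Chang et al. (2022) into a condition on spans. Suppose the representation class is closed under linear maps of its output that respect the norm bound, as with a free last layer. If some member spans a complete space with $\beta_0>0$, then their assumption holds with $W=\sqrt2H$ and $\beta=\beta_0/(2R)$. By Theorem 4.2, no better order of $\beta$ can be guaranteed.

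**Comparison to the Lyapunov sum.** That construction loses a factor $H$. Our results show that this is optimal in order when $H\le d$. Beyond that point the optimal loss grows only logarithmically in $H$, until it reaches order $d^2$.

## 5 Off-Policy TD with the Designed Features

Unconstrained least squares is unaffected by a change of basis. Our limits therefore concern the coverage constant, and are not sample complexity lower bounds. For TD(0), the basis does matter. The features in Baird's (1995) example span all functions, yet TD(0) diverges. A standard Lyapunov argument shows that the basis of Theorem 3.1 prevents this under every covering distribution at once.

**Proposition 5.1.** Let $\phi$ be as in Theorem 3.1, and let $\nu$ be any distribution under which it has coverage $\beta>0$. On i.i.d. transitions with $x_n\sim\nu$, start from $w_0=0$ and run
$$w_{n+1}=w_n+\alpha\,\phi(x_n)\big(r(x_n)+\gamma w_n^\top\phi(x_n')-w_n^\top\phi(x_n)\big),$$
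where $x_n'$ is the next state paired with an action from $\pi_e$. If $0<\alpha\le1/(16dH)$, the average $\bar w$ of $w_0,\dots,w_{N-1}$ satisfies
$$\mathbb E\,\|\bar w^\top\phi-Q^{\pi_e}\|_\infty^2\le\frac{2HW^2}{\alpha\beta N}+16\alpha dH^3 .$$

The proof is in Appendix D. Neither the basis nor the admissible step size depends on $\nu$.

## 6 Conclusion

Every Bellman-closed feature space has a ball complete basis, and we have determined the worst-case cost of this basis in coverage. With designed data the cost is at most logarithmic in the horizon, and its leading constant is one when $1\ll\ln H\ll d$. With given data the cost is of order $\min\{d^2,d\ln(1+H/d)\}$.

These are existence results for exact completeness and a single target policy, and the basis depends on how the dynamics act on the features. Approximate completeness and the estimation of this basis from data are left for future work.

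# Appendices

## A Technical Lemmas

We use three classical results.

- **Minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged.
- **Hilbert's inequality.** For nonnegative sequences, $\sum_{i,j\ge0}u_iv_j/(i+j+1)\le\pi\|u\|_2\|v\|_2$.
- **Von Neumann's inequality.** If $A$ is a contraction on a complex Hilbert space with spectral radius below one, and $\Theta$ is analytic with $|\Theta|\le1$ on the unit disk, then $\|\Theta(A)\|\le1$.

The first lemma uses the "lurking isometry" argument from interpolation theory (Agler and McCarthy, 2002).

**Lemma A.1.** Let $M\in\mathbb R^{d\times d}$ have spectral radius below one, and let $\mathcal L=\{K\succ0:MKM^\top\preceq K\}$. For any $\Sigma,\Omega\succ0$, there are $d\times d$ matrices $\Theta_0,\Theta_1,\dots$ with
$$\min_{K\in\mathcal L}\big\{\operatorname{tr}(\Sigma K)+\operatorname{tr}(\Omega K^{-1})\big\}=2\sum_{t\ge0}\operatorname{tr}\big(\Theta_t\Sigma^{1/2}M^t\Omega^{1/2}\big) \tag{2}$$
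and
$$\sum_{t\ge0}\Theta_t\Theta_t^\top\preceq I,\qquad\sum_{t\ge1}t\|\Theta_t\|_F^2\le d,\qquad\sum_{t\ge1}\|\Theta_t\|_F\le\pi d. \tag{3}$$

*Proof.* The objective is convex, and its sublevel sets are compact subsets of the positive definite cone. Hence a minimizer $K$ exists. Since $\mathcal L$ is closed under positive scaling, the two traces are equal at $K$.

The matrix $\sum_tM^t(M^t)^\top$ is strictly feasible, so there is a Lagrange multiplier $Y\succeq0$. Stationarity reads
$$\Sigma+M^\top YM=K^{-1}\Omega K^{-1}+Y .$$
Thus, for every $w$, the vectors $(\Sigma^{1/2}w,\,Y^{1/2}Mw)$ and $(\Omega^{1/2}K^{-1}w,\,Y^{1/2}w)$ have equal length. The isometry sending the first to the second extends to an orthogonal matrix $\begin{pmatrix}E&C\\B&A\end{pmatrix}$ on $\mathbb R^{2d}$. Therefore
$$\Omega^{1/2}K^{-1}=E\Sigma^{1/2}+CY^{1/2}M,\qquad Y^{1/2}=B\Sigma^{1/2}+AY^{1/2}M .$$
As $\|A\|_2\le1$ and $M^j\to0$, iterating the second identity gives $Y^{1/2}=\sum_{j\ge0}A^jB\Sigma^{1/2}M^j$. Set $\Theta_0=E$ and $\Theta_t=CA^{t-1}B$ for $t\ge1$. Then
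$$\Omega^{1/2}K^{-1}=\sum_{t\ge0}\Theta_t\Sigma^{1/2}M^t .$$
Multiplying on the right by $\Omega^{1/2}$ and taking traces proves (2).

Orthogonality gives $BB^\top=I-AA^\top$, $C^\top C=I-A^\top A$, and $EE^\top+CC^\top=I$. By telescoping,
$$G_1:=\sum_{j\ge0}A^jBB^\top(A^j)^\top\preceq I,\qquad G_2:=\sum_{i\ge0}(A^i)^\top C^\top CA^i\preceq I .$$
Hence $\sum_t\Theta_t\Theta_t^\top=EE^\top+CG_1C^\top\preceq I$. Exactly $t$ pairs $(i,j)$ satisfy $i+j+1=t$, so
$$\sum_{t\ge1}t\|\Theta_t\|_F^2=\sum_{i,j}\|CA^iA^jB\|_F^2=\operatorname{tr}(G_2G_1)\le d .$$
The same count and Hilbert's inequality give
$$\sum_{t\ge1}\|\Theta_t\|_F\le\sum_{i,j}\frac{\|CA^i\|_F\|A^jB\|_F}{i+j+1}\le\pi\sqrt{\operatorname{tr}G_2\,\operatorname{tr}G_1}\le\pi d. \qquad\square$$

From now on, let $q=256$.

**Lemma A.2.** Let $A$ be a contraction on a Euclidean space. Suppose $Av_k=\mu_kv_k$ with $q^{-k}\le1-\mu_k\le3q^{-k}$ for $k=1,\dots,L$. Then
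$$\Big|\sum_kv_k\Big|^2\le3\,\Big|\sum_k(-1)^kv_k\Big|^2 .$$

*Proof.* The form $\langle u,v\rangle-\langle Au,Av\rangle$ is positive semidefinite. For $j<k$, its Cauchy–Schwarz inequality gives
$$\frac{|\langle v_j,v_k\rangle|}{|v_j||v_k|}\le\frac{\sqrt{(1-\mu_j^2)(1-\mu_k^2)}}{1-\mu_j\mu_k}\le2\sqrt{\frac{1-\mu_k}{1-\mu_j}}\le2\sqrt3\cdot16^{-(k-j)} .$$
In each row of the normalized Gram matrix, the off-diagonal entries therefore have absolute sum at most $4\sqrt3/15<1/2$. So every signed sum of the $v_k$ has squared norm between $\frac12\sum_k|v_k|^2$ and $\frac32\sum_k|v_k|^2$. $\square$

**Lemma A.3.** For every $\delta\in(0,1)$ there is an analytic function $\Theta(z)=\sum_t\vartheta_tz^t$, bounded by one on the unit disk, with the following property. For all sufficiently large $H$ there is a complex sequence $a(t)=\sum_{j=1}^nc_jz_j^t$, with $|z_j|<1$ and $n=O_\delta(\ln H)$, such that
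$$\sup_{t\ge0}|a(t)|<1,\qquad\Big|\sum_{t\ge0}\vartheta_t\gamma^ta(t)\Big|^2>(1-\delta)\,n\ln H .$$

*Proof.* We approximate $t^{-i\tau}$ by few exponentials and pair it with the coefficients of $(1-z)^{-i\tau}$.

*Step 1: quadrature.* Fix $\eta\in(0,1/4)$. For $\tau\ge1/\eta$, set
$$h=\frac{2\pi}{(1+\eta)\tau},\qquad\omega=e^{i(\pi/2-\eta)},\qquad G(y)=\exp(-\omega e^y)-\exp(-\omega e^{y+h}).$$
Since $\operatorname{Re}\omega>0$, $G$ is a Schwartz function. For real $\xi\ne0$, the substitution $u=e^y$ gives
$$\widehat G(\xi):=\int G(y)e^{i\xi y}\,dy=\Gamma(i\xi)\,e^{(\pi/2-\eta)\xi}\,(1-e^{-i\xi h}),\qquad|\Gamma(i\xi)|^2=\frac{2\pi e^{-\pi|\xi|}}{|\xi|(1-e^{-2\pi|\xi|})}.$$
With $\xi_k=\tau+2\pi k/h$, Poisson summation yields
$$h\sum_{j\in\mathbb Z}e^{i\tau jh}G(y+jh)=e^{-i\tau y}\sum_{k\in\mathbb Z}\widehat G(\xi_k)e^{-2\pi iky/h}.$$
The factor $1-e^{-i\xi_kh}$ is nonzero and does not depend on $k$. For $k\ge1$ we have $\xi_k\ge(k+1)\tau$ and $\xi_{-k}\le-k\eta\tau$. Since $\pi-\eta\ge2$, it follows that
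$$|\widehat G(\xi_{\pm k})|\le2\eta^{-1/2}e^{-k\eta\tau}\,|\widehat G(\tau)| .$$
We can therefore fix $\tau$, depending only on $\eta$, so that $e^{-2\pi\tau}\le\eta$ and
$$\Big|\frac h{\widehat G(\tau)}\sum_je^{i\tau jh}G(y+jh)-e^{-i\tau y}\Big|\le\eta\quad\text{for all }y\in\mathbb R. \tag{4}$$

*Step 2: truncation.* Let $\ell=\ln H$. Let $\chi$ equal one on $[0,\ell]$, vanish outside $[-\sqrt\ell,\ell+\sqrt\ell]$, and be linear in between. For $t\ge1$, define
$$\tilde a(t)=\frac h{\widehat G(\tau)}\sum_j\chi(-jh)\,e^{i\tau jh}\,G(\ln t+jh).$$
We have $G(\ln t+jh)=z_j^t-z_{j+1}^t$, where $z_j=\exp(-\omega e^{jh})$ lies in the open unit disk. So $\tilde a$ uses at most $n:=\lceil(\ell+2\sqrt\ell)/h\rceil+2$ exponentials.

The function $\chi$ is $\ell^{-1/2}$-Lipschitz, and $\sup_y\sum_j|y+jh|\,|G(y+jh)|<\infty$. Replacing $\chi(-jh)$ by $\chi(\ln t)$ thus changes $\tilde a(t)$ by $O_\eta(\ell^{-1/2})$, uniformly in $t$. By (4), for large $H$,
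$$|\tilde a(t)-\chi(\ln t)\,t^{-i\tau}|\le2\eta\quad\text{for all }t\ge1. \tag{5}$$

*Step 3: pairing.* Take $\Theta(z)=e^{-\pi\tau/2}(1-z)^{-i\tau}$. It is bounded by one because $|\arg(1-z)|<\pi/2$ on the disk. Its coefficients are
$$\vartheta_t=\kappa\,\frac{\Gamma(t+i\tau)}{\Gamma(t+1)}=\kappa\,(t+1)^{i\tau-1}+O_\eta\big((t+1)^{-2}\big),\qquad\kappa=\frac{e^{-\pi\tau/2}}{\Gamma(i\tau)},$$
and $|\kappa|^2\ge(1-\eta)\tau/(2\pi)$. Also $\sum_{t\ge1}\gamma^{t-1}/t\ge\ell$ and $\sum_{t>H}\gamma^{t-1}/t\le1$. Together with (5), these give
$$\Big|\sum_{t\ge0}\vartheta_t\gamma^t\tilde a(t+1)\Big|\ge|\kappa|(1-2\eta)\ell-O_\eta(1).$$
Set $a(t)=\tilde a(t+1)/(1+3\eta)$, so that $\sup_t|a(t)|<1$. Since $n/\ell\to(1+\eta)\tau/(2\pi)$,
$$\liminf_{H\to\infty}\frac{\big|\sum_t\vartheta_t\gamma^ta(t)\big|^2}{n\ell}\ge\frac{(1-\eta)(1-2\eta)^2}{(1+\eta)(1+3\eta)^2}.$$
This exceeds $1-\delta$ when $\eta$ is small enough. $\square$

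## B Proofs for the Constructions

### B.1 Reduction to a matrix problem

Fix a basis $\psi$ of $V$. Define $T$ and $\rho$ by $P(w^\top\psi)=(Tw)^\top\psi$ and $r=\rho^\top\psi$. Since $P$ does not expand the supremum norm, $M=\sqrt\gamma\,T$ has spectral radius below one. Let $\mathcal L$ be its cone from Lemma A.1.

Let $\mathcal C$ be the closed convex hull of the matrices $\psi(x)\psi(x)^\top$, and set
$$\mathcal K=\{K\succeq0:\psi(x)^\top K\psi(x)\le1\ \ \forall x\}=\{K\succeq0:\operatorname{tr}(\Sigma K)\le1\ \ \forall\Sigma\in\mathcal C\}.$$
Both sets are compact and convex, and both contain positive definite matrices. Because $T^\top\psi=P\psi$, Jensen's inequality gives
$$K\in\mathcal K\ \Longrightarrow\ TKT^\top\in\mathcal K. \tag{6}$$
A positive definite $K\in\mathcal K$ defines the representation $\phi=K^{1/2}\psi$, for which $|w^\top\psi|_\phi^2=w^\top K^{-1}w$.

**Lemma B.1.** Let $\mathcal O$ be a compact convex set of positive semidefinite matrices that contains a definite one. Suppose (2) is at most $2\sqrt\Lambda$ for all definite $\Sigma\in\mathcal C$ and $\Omega\in\mathcal O$. Then some $K\in\mathcal L\cap\mathcal K$ satisfies $\operatorname{tr}(\Omega K^{-1})\le\Lambda$ for all $\Omega\in\mathcal O$.

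*Proof.* Let $g(\Sigma,\Omega)$ be the infimum of the objective in (2). Mixing any pair with a fraction $\eta$ of a definite pair shows that $(1-\eta)g(\Sigma,\Omega)\le2\sqrt\Lambda$. So $g\le2\sqrt\Lambda$ on all of $\mathcal C\times\mathcal O$. By the minimax theorem,
$$\inf_{K\in\mathcal L}\Big\{\max_{\Sigma\in\mathcal C}\operatorname{tr}(\Sigma K)+\max_{\Omega\in\mathcal O}\operatorname{tr}(\Omega K^{-1})\Big\}\le2\sqrt\Lambda .$$
The infimum is attained because the sublevel sets are compact. At a minimizer, the product of the two maxima is at most $\Lambda$. Rescale $K$ so that the first maximum equals one. $\square$

**Lemma B.2.** Let $K\in\mathcal L\cap\mathcal K$ and $\varepsilon\in(0,1)$. Some basis $\phi$ of $V$ is a representation satisfying part 1 of Theorem 3.1. Under every $\nu$, its coverage is at least $1-\varepsilon$ times that of $K^{1/2}\psi$.

*Proof.* Since $|r|\le1$, we have $\rho\rho^\top\in\mathcal K$. By (6) and convexity,
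$$J=(1-\varepsilon)K+\varepsilon(1-\gamma)\sum_{t\ge0}\gamma^tT^t\rho\rho^\top(T^t)^\top$$
belongs to $\mathcal K$. Take $\phi=J^{1/2}\psi$. The coverage claim follows from $J\succeq(1-\varepsilon)K$.

We also have $J\succeq\gamma TJT^\top+(\varepsilon/H)\rho\rho^\top$. Hence the $d\times(d+1)$ matrix
$$U=J^{-1/2}\big[\sqrt\gamma\,TJ^{1/2},\ \sqrt{\varepsilon/H}\,\rho\big]$$
has norm at most one. Its first block gives $|\gamma Pf|_\phi\le\sqrt\gamma|f|_\phi$. The weight vector of $\mathcal T(w^\top\phi)$ is $U$ applied to $(\sqrt\gamma\,w,\sqrt{H/\varepsilon})$. For $\|w\|_2\le W=H/\sqrt\varepsilon$, its squared norm is at most $\gamma W^2+H/\varepsilon=W^2$. $\square$

### B.2 Main results

*Proof of Theorem 3.1.* Let $\Sigma\in\mathcal C$ and $\Omega\in\mathcal K$ be definite. By (6),
$$\|\Sigma^{1/2}M^t\Omega^{1/2}\|_F^2=\gamma^t\operatorname{tr}\big(\Sigma\,T^t\Omega(T^t)^\top\big)\le\gamma^t .$$
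By (3), Cauchy–Schwarz, and $\sum_{t\ge1}\gamma^t/t=\ln H$, half of (2) is at most
$$\|\Theta_0\|_F+\sum_{t\ge1}\gamma^{t/2}\|\Theta_t\|_F\le\sqrt d+\min\{\sqrt{d\ln H},\,\pi d\}=\sqrt D .$$
Lemma B.1 with $\mathcal O=\mathcal K$ gives $K\in\mathcal L\cap\mathcal K$ with
$$\operatorname{tr}(\Omega K^{-1})\le D\quad\text{for all }\Omega\in\mathcal K. \tag{7}$$
Taking $\Omega$ of rank one shows that $w^\top K^{-1}w\le D\|w^\top\psi\|_\infty^2$. So $K^{1/2}\psi$ has coverage at least $\beta_0(V,\nu)/D$ under every $\nu$.

Next, the minimax theorem gives
$$\max_{\Sigma\in\mathcal C}\lambda_{\min}(K^{1/2}\Sigma K^{1/2})=\min_{Z\succeq0,\ \operatorname{tr}Z=1}\ \max_{\Sigma\in\mathcal C}\operatorname{tr}(\Sigma K^{1/2}ZK^{1/2}).$$
Fix $Z$, and let $b>0$ be the inner maximum. Then $K^{1/2}ZK^{1/2}/b\in\mathcal K$, so (7) gives $b\ge1/D$. Covariances of finitely supported distributions are dense in $\mathcal C$. One such distribution therefore gives $K^{1/2}\psi$ coverage at least $(1-\varepsilon)/D$. Lemma B.2 now yields all three parts. $\square$

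*Proof of Theorem 4.1.* Write $\beta_0=\beta_0(V,\nu)$. Choose $\psi$ with $\Sigma_\nu(\psi)=\beta_0I$ and $\|\psi(x)\|_2\le1$, so that $I\in\mathcal K$. Let $\mathcal O=\{\Omega\succeq0:\operatorname{tr}\Omega\le1\}$.

For definite $\Sigma\in\mathcal C$ and $\Omega\in\mathcal O$, put $u_t=\|\Omega^{1/2}\Theta_t\|_F$. By (3), $\sum_tu_t^2\le1$ and $\sum_ttu_t^2\le d$. By (6), $\|\Sigma^{1/2}M^t\|_F^2\le\gamma^t$. The square of half of (2) is therefore at most
$$\Big(\sum_tu_t\gamma^{t/2}\Big)^2\le\sum_t(d+t)u_t^2\cdot\sum_t\frac{\gamma^t}{d+t}\le2d\Big(\frac1d+\int_0^\infty\frac{e^{-t/H}}{d+t}\,dt\Big).$$
The integral equals $\mathbb E\ln(1+X/d)$ for an exponential variable $X$ of mean $H$. By Jensen's inequality, it is at most $\ln(1+H/d)$.

Since $\mathcal O\subseteq\mathcal K$, the previous proof also bounds the same quantity by $D\le(1+\pi)^2d^2\le18d^2$. Lemma B.1 thus gives $K\in\mathcal L\cap\mathcal K$ with $K\succeq I/R$. The covariance of $K^{1/2}\psi$ is $\beta_0K$, and Lemma B.2 finishes the proof. $\square$

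## C Proofs for the Limits on Coverage

All examples have one action. Throughout, $\phi$ is any ball complete representation and $\beta$ is its coverage under $\nu$. Its span contains $V_r$, so (1) applies there. We also use a consequence of Lagrange interpolation: if an invariant space contains a sum of eigenvectors with distinct eigenvalues, it contains each of them.

### C.1 The record chain

Fix $0<\lambda_1<\dots<\lambda_L<1$. The record chain on $\{1,\dots,L+1\}$ moves from $x$ to $\max(x,Z)$, where $Z\le L+1$ is drawn afresh with $\Pr(Z\le k)=\lambda_k$. The functions $v_k=\mathbf 1\{x\le k\}$ satisfy $Pv_k=\lambda_kv_k$. Set
$$f=\sum_{k=1}^L(-1)^kv_k,\qquad u=\sum_{k=1}^Lv_k .$$
Then $f$ takes values in $\{-1,0,1\}$, while $u(1)=L$ and $u(L+1)=0$.

*Proof of Theorem 3.2(a).* Let $L=\min\{d,\max(1,\lfloor\log_qH\rfloor)\}$ and $m=\lfloor d/L\rfloor$. Take $m$ disjoint record chains, with parameters $\lambda_{i,k}$ that are all distinct and satisfy $q^{-k}\le1-\lambda_{i,k}\le2q^{-k}$. Let $f_i$ and $u_i$ be the functions above on chain $i$, extended by zero, and let $r=\sum_if_i$. There are $m(L+1)\le2d$ states, and $V_r$ is spanned by the $mL\le d$ indicator eigenfunctions.

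If $L\ge2$, then $H\ge q^L$, so $q^{-k}\le1-\gamma\lambda_{i,k}\le3q^{-k}$. Lemma A.2 applied to $\gamma P$ gives
$$|f_i|_\phi^2\ge|u_i|_\phi^2/3\ge L^2/3 .$$
For $L=1$ this is immediate. Any $\nu$ gives some chain $i$ mass at most $1/m$, so $\|f_i\|_\nu^2\le1/m$. By (1),
$$\beta\le\frac3{mL^2}\le\frac6{dL}\le\frac cD. \qquad\square$$

*Proof of Theorem 4.2.* If $d=1$ or $H<q$, then $R$ is bounded by an absolute constant, and one state with $r=1$ suffices. Otherwise, choose integers $m,L\ge1$ as follows.

- If $H<q(d-1)$, take $L=1$ and $m=\lfloor H/q\rfloor$.
- If $H\ge q(d-1)$, take $L=\min\{d-1,\lfloor\log_q(H/(d-1))\rfloor\}$ and $m=\lfloor(d-1)/L\rfloor$.

In both cases $mL\le d-1$, $mq^L\le H$, and $mL^2\ge R/c$.

Use the record chain with $\lambda_k=1-q^{-k}$. The states are tuples $(b,x_1,\dots,x_m)$ with $b\in\{-1,0,1\}$. The reward is $r=b$, and the transition is
$$(b,x_1,\dots,x_m)\mapsto\big(f(x_1),\,x_2,\dots,x_m,\,\max(x_1,Z)\big).$$
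Write $g^{(i)}$ for the function $g(x_i)$. For $1\le i\le m$ we have $P^ir=f^{(i)}$ and $P^mv_k^{(i)}=\lambda_kv_k^{(i)}$. Hence $V_r=\mathbb Rr\oplus V_0$, where $V_0$ is the $mL$-dimensional span of the $v_k^{(i)}$.

Since $1-\gamma^m\le m/H\le q^{-L}$, Lemma A.2 applies to $(\gamma P)^m$, and $\gamma^m\ge1/2$. Therefore
$$|r|_\phi^2\ge\tfrac14|f^{(i)}|_\phi^2\ge\tfrac1{12}|u^{(i)}|_\phi^2\quad\text{for every }i.$$
For any signs $\sigma_i$, we have $\|\sum_i\sigma_iu^{(i)}\|_\infty\ge mL/2$. To see this, set $x_i=1$ where $\sigma_i$ is the majority sign and $x_i=L+1$ elsewhere. Averaging the squared Euclidean norm over all signs gives $\sum_i|u^{(i)}|_\phi^2\ge m^2L^2/4$. Thus
$$|r|_\phi^2\ge mL^2/48. \tag{8}$$

Let $p=1/(2mL)$. Under $\nu$, draw $(x_1,\dots,x_m)$ from an equal mixture of the uniform distribution and a Kiefer–Wolfowitz design for $V_0$. Independently, let $b$ equal each of $\pm1$ with probability $p/2$, and zero otherwise. For $g\in V_0$ and $t\in\mathbb R$,
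$$\|tr+g\|_\nu^2=pt^2+\|g\|_\nu^2\ge p\big(t^2+\|g\|_\infty^2\big)\ge\tfrac p2\|tr+g\|_\infty^2 .$$
So $\beta_0(V_r,\nu)\ge p/2\ge1/(4d)$. By (1) and (8),
$$\beta\le\frac{\|r\|_\nu^2}{|r|_\phi^2}\le\frac{48p}{mL^2}\le\frac{96\,\beta_0(V_r,\nu)}{mL^2}. \qquad\square$$

### C.2 The sharp constant

*Proof of Theorem 3.2(b).* Take $\Theta$, $a$, and $n$ from Lemma A.3 with a parameter $\delta'$. Let $m=\lfloor d/(2n)\rfloor$.

Both inequalities of that lemma are strict, so they survive small changes to the $c_j$ and $z_j$. Choose $m$ such perturbations $a_p(t)=\sum_jc_{p,j}z_{p,j}^t$, for $p=1,\dots,m$. Arrange that all coefficients are nonzero and that the $2mn$ numbers $z_{p,j},\bar z_{p,j}$ are distinct.

The states are $(p,t,\zeta)$, with $t\ge0$ an integer and $\zeta\in\{1,i\}$. Each transition increases $t$ by one. Let $F_p$ equal $\zeta a_p(t)$ on the states with first coordinate $p$, and zero elsewhere. Let $r=\operatorname{Re}\sum_pF_p$, so that $|r|\le1$.

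The function equal to $\zeta z_{p,j}^t$ on copy $p$, and zero elsewhere, is an eigenfunction of $P$ with eigenvalue $z_{p,j}$. These functions and their conjugates span the complexification of $V_r$. Hence $\dim V_r=2mn\le d$, and this complexification contains every $F_p$.

Extend the norm by $|F|_\phi^2=|\operatorname{Re}F|_\phi^2+|\operatorname{Im}F|_\phi^2$. The operator $\gamma P$ remains a contraction, with spectral radius below one. Put
$$g_p=\sum_t\vartheta_t\gamma^ta_p(t),\qquad\widetilde F_p=\frac{\bar g_p}{|g_p|}\,\Theta(\gamma P)F_p .$$
Then $\widetilde F_p(p,0,\zeta)=\zeta|g_p|$. Taking $\zeta=1$ and $\zeta=i$ shows that the real and imaginary parts of $\widetilde F_p$ each have supremum norm at least $|g_p|$. Von Neumann's inequality and (1) give
$$|F_p|_\phi^2\ge|\widetilde F_p|_\phi^2\ge2|g_p|^2\ge2(1-\delta')\,n\ln H .$$
The $F_p$ have disjoint supports and modulus at most one. So, for every $\nu$,
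$$1\ge\sum_p\|F_p\|_\nu^2\ge\beta\sum_p|F_p|_\phi^2\ge\beta\,(1-\delta')(d-2n)\ln H .$$
Since $n=O_{\delta'}(\ln H)$, the claim follows by taking $\delta'$ small and then $C_\delta$ large. $\square$

## D Proof for Off-Policy TD

*Proof of Proposition 5.1.* Value iteration from zero stays in the ball, so $Q^{\pi_e}=w_\star^\top\phi$ with $\|w_\star\|_2\le W$. Let $e_n=w_n-w_\star$ and $\Sigma=\Sigma_\nu(\phi)$. Let $A$ be the matrix by which $\gamma P$ acts on weights, so that $\|A\|_2\le\sqrt\gamma\le1-1/(2H)$.

Given $e_n$, the mean update is $-\alpha\Sigma(I-A)e_n$. The TD error has absolute value at most $2H+2\|e_n\|_2$, and $\mathbb E_\nu[\phi^\top\Sigma^{-1}\phi]=d$. With $S_n=e_n^\top\Sigma^{-1}e_n$, we obtain
$$\mathbb E[S_{n+1}\mid e_n]\le S_n-\frac\alpha H\|e_n\|_2^2+8\alpha^2d\big(H^2+\|e_n\|_2^2\big)\le S_n-\frac\alpha{2H}\|e_n\|_2^2+8\alpha^2dH^2 .$$
Summing over $n<N$ and using $S_0\le W^2/\beta$ gives
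$$\frac1N\sum_{n<N}\mathbb E\|e_n\|_2^2\le\frac{2HW^2}{\alpha\beta N}+16\alpha dH^3 .$$
The result follows from convexity and $\|\bar w^\top\phi-Q^{\pi_e}\|_\infty\le\|\bar w-w_\star\|_2$. $\square$
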